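# A Note on the Largest Gain from Stale State Information in Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks by what factor stale (strictly causal) state information at the transmitter can enlarge the capacity region of a $K$-receiver discrete memoryless broadcast channel with private messages and an i.i.d. state known to all receivers. For channels that are symmetric in the sense of Kim, Chia, and El Gamal, extended to $K$ receivers, we show that the largest factor is exactly $K/(2-2^{1-K})$. For every $K\ge3$ this exceeds the Maddah-Ali–Tse factor $K/(1+1/2+\cdots+1/K)$. It is attained by a deterministic channel with binary outputs, whose capacity region we establish. Without symmetry, we show that the supremum of the factor is $3/2$ for two receivers and lies between $K/2$ and $K/2+29$ for $K$ receivers. These last results follow by comparing an outer bound for stale state with a superposition coding scheme that uses no state information.

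## I. Introduction

Feedback cannot enlarge the capacity region of a $K$-receiver memoryless broadcast channel by a factor greater than $K$. No receiver can exceed its point-to-point capacity, and time division already gives each receiver a $K$-th of it. The idea in Dueck's example [1] shows that generalized feedback can attain the factor $K$: the encoder learns a noise symbol common to all receivers and broadcasts it once. The receivers in that example do not know the noise. If the only thing fed back is a state that they already know, it is much less clear how large the gain can be.

Maddah-Ali and Tse (MAT) [2] showed that such stale state is useful. With $K$ transmit antennas and i.i.d. fading, it multiplies the sum degrees of freedom by $K/H_K$, where $H_K=1+1/2+\cdots+1/K$. The same factor is approached by the broadcast erasure channel with independent and identically distributed erasures [3]. We know of no earlier example in which the factor grows faster than $K/\log K$.

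Kim, Chia, and El Gamal [4] placed the two-receiver MAT examples in a general class of *symmetric* broadcast channels with state. They identified the MAT scheme as an instance of the Shayevitz–Wigger scheme [5] and improved on it for a Blackwell channel with state. Their definition of symmetry constrains only the marginal channel of each receiver, and leaves open how the channels of different receivers are coupled through the state. This suggests an extremal question. Are the MAT examples the channels for which stale state is most useful, either within this class or among all channels?

In this paper, we show that they are extremal among symmetric channels only for two receivers. The largest gain for $K$-receiver symmetric channels is $K/(2-2^{1-K})$, which is $12/7$ rather than $18/11$ for $K=3$ and grows linearly in $K$. It is attained by a deterministic channel whose two-receiver version is the Blackwell channel with state with one input letter added. We then remove the symmetry assumption. We show that the supremum of the gain is $3/2$ for two receivers and $K/2+O(1)$ for $K$ receivers. Thus, up to an additive constant, stale state known to the receivers can provide half the gain that generalized feedback can. The difficulty in the general case is that we have no usable expression for either capacity region. We get around this by building a code that uses no state information out of the auxiliary random variables of the outer bound.

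Several ingredients come from earlier work. Our outer bound uses the physically degraded enhancement of Ozarow and Leung [6], as do [2], [4]. The extremal channel is built from the two-server private information retrieval (PIR) code of Chor et al. [7], in the form given by Tian, Sun, and Chen [8]. Sun and Jafar related PIR to blind interference alignment [9], and the recursion in our symmetric converse has the same form as the one in their PIR converse [10]. Geometric weights also appear in the bounds of Lashgari, Tandon, and Avestimehr [11] for linear schemes with hybrid state information. Our example for the factor $3/2$ is a finite field version of the example of Maleki, Jafar, and Shamai [12], whose degrees of freedom without state information were found by Davoodi and Jafar [13]. For that factor, the new part is the upper bound for all channels.

Section II contains the definitions and Section III the outer bound. Section IV treats symmetric channels and Section V treats general channels. The proof of the $K/2+O(1)$ bound is in the Appendix.

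## II. Definitions

A $K$-receiver discrete memoryless broadcast channel (DM-BC) with random state, $K\ge2$, is specified by finite alphabets, an i.i.d. state $S\sim p(s)$, and a conditional pmf $p(y_1,\ldots,y_K|x,s)$. The messages $M_k\in[1:2^{nR_k}]$, $k\in[1:K]$, are independent and uniform. Decoder $k$ estimates $M_k$ from $(Y_k^n,S^n)$. Logarithms are to base 2.

With *stale state*, the input at time $i$ is a function of the messages and $S^{i-1}$. *Without state information*, it is a function of the messages only. We write $\mathscr C$ and $\mathscr C_0$, respectively, for the closures of the sets of rate tuples achievable with vanishing average probability of error. Let
$$C_k=\max_{p(x)}I(X;Y_k|S).$$
Both regions are convex and are closed under decreasing any rate. In both, the largest value of $R_k$ is $C_k$. The *symmetric capacity* is the largest $R$ such that $(R,\ldots,R)$ is in the region.

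**Definition 1 (Gain).** The gain of a channel is the smallest $\gamma\ge1$ such that $\mathscr C\subseteq\gamma\,\mathscr C_0$. The supremum of the gain over all $K$-receiver DM-BCs with random state is denoted by $\Gamma_K$.

The gain bounds the factor by which stale state can increase the symmetric capacity or any weighted sum-rate.

**Definition 2 (Symmetric channel).** A $K$-receiver DM-BC with random state is symmetric if the outputs have a common alphabet and, for each $k$, there is a bijection $\pi_k$ of the state alphabet such that
$$p_S(s)=p_S(\pi_k(s)),\qquad p_{Y_1|X,S}(y|x,s)=p_{Y_k|X,S}(y|x,\pi_k(s)).$$
It is also deterministic if each $Y_k$ is a function of $(X,S)$.

For $K=2$ these are the definitions in [4]. Symmetry says that $(Y_1,\pi_k(S))$ and $(Y_k,S)$ have the same conditional pmf given $X$.

**Remark 1.** The assumption that the decoders know the state matters. Following [1], let $X=(X(0),\ldots,X(K))$ be a binary vector and let $Y_k=(X(0),X(k)\oplus Z)$, where $Z\sim\mathrm{Bern}(1/2)$ is unknown to the decoders. Without feedback the sum capacity is 1. An encoder that learns $Z$ strictly causally can send its previous value on $X(0)$ and give every receiver rate 1. The factor is then $K$.

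## III. Outer bound for stale state

The encoder does not observe the outputs. Hence the probability of error of decoder $k$ depends on the channel only through $p(s)p(y_k|x,s)$, and both $\mathscr C$ and $\mathscr C_0$ depend only on these marginals. From now on we assume, without loss of generality, that
$$p(y_1,\ldots,y_K|x,s)=\prod_{k=1}^Kp(y_k|x,s).\tag{1}$$

**Definition 3 (Nested auxiliary random variables).** A nested family consists of an input $X$ and finite random variables $U_A$, $A\subseteq[1:K]$, jointly independent of $S$, such that $U_\emptyset$ is constant and $U_A$ is a function of $U_B$ whenever $A\subseteq B$. The outputs are generated from $(X,S)$ according to (1).

For such a family, write $Y_A=(Y_k:k\in A)$ and define
$$h_k(A)=I(X;Y_k|U_A,S),\qquad g(A)=I(X;Y_A|U_A,S),$$
$$c_k=h_k(\emptyset)\le C_k,\qquad b_k=h_k(\{k\})=g(\{k\}).$$
For $A\subseteq B$, the chain rule gives
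$$h_k(A)-h_k(B)=I(U_B;Y_k|U_A,S)\ge0.\tag{2}$$
In particular, $h_k(A)\le b_k$ if $k\in A$.

Let $\mathscr O$ be the set of nonnegative rate tuples that satisfy, for some nested family,
$$R_k\le g(A)+h_k(A)-g(A\cup\{k\})\quad\text{for all }A\subseteq[1:K],\ k\notin A.\tag{3}$$

**Lemma 1.** *The region $\mathscr C$ is contained in the closure of $\mathscr O$.*

*Proof.* Consider a sequence of codes with vanishing probability of error. Let $Q$ be uniform on $[1:n]$ and independent of everything else. Set $X=X_Q$, $S=S_Q$, $Y_k=Y_{k,Q}$, and
$$U_A=(Q,M_A,Y_A^{Q-1},S^{Q-1})\quad\text{for }A\ne\emptyset.$$
With $U_\emptyset$ constant, this is a nested family. Fix $k\notin A$ and let $B=A\cup\{k\}$. For some $\epsilon_n\to0$,
$$
\begin{aligned}
n(R_k-\epsilon_n)&\overset{(a)}{\le} I(M_k;Y_B^n,S^n|M_A)\\
&\overset{(b)}{=}\sum_{i=1}^nI(M_k;Y_{B,i}|M_A,Y_B^{i-1},S^i)\\
&\le\sum_{i=1}^nI(M_k,Y_k^{i-1};Y_{B,i}|M_A,Y_A^{i-1},S^i)\\
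&\le nI(U_B;Y_B|U_A,S)\\
&=n\big(I(X;Y_B|U_A,S)-g(B)\big)\\
&\overset{(c)}{\le}n\big(g(A)+h_k(A)-g(B)\big).
\end{aligned}
$$
Step $(a)$ is Fano's inequality, $(b)$ holds because $S_i$ is independent of the messages and the past, and $(c)$ follows from (1). The last three lines also show that the right-hand side of (3) is nonnegative. Hence the tuple with entries $\max\{R_k-\epsilon_n,0\}$ is in $\mathscr O$. ∎

It is important that one family serves all the sets $A$ at once. We record two consequences of (3). Taking $A=\emptyset$ gives
$$R_k\le c_k-b_k.\tag{4}$$
For distinct receivers $k_0,k_1,\ldots,k_N$, summing (3) along the sets $\{k_0,\ldots,k_{m-1}\}$ and dropping the last $g$ term gives
$$\sum_{m=1}^NR_{k_m}\le b_{k_0}+\sum_{m=1}^Nh_{k_m}(\{k_0,\ldots,k_{m-1}\}).\tag{5}$$

## IV. Largest gain for symmetric channels

Let $\tau_m=2-2^{1-m}$, so that $\tau_0=0$ and $\tau_m=1+1/2+\cdots+1/2^{m-1}$. Let $\mathscr P_K$ be the set of nonnegative rate tuples such that
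$$\sum_{k=1}^K2^{1-k}R_{\sigma(k)}\le1\quad\text{for every permutation }\sigma\text{ of }[1:K].$$

**Proposition 1.** *For every symmetric $K$-receiver DM-BC with random state, $\mathscr C_0$ is the set of nonnegative tuples with $\sum_kR_k\le C_1$, and $\mathscr C\subseteq C_1\mathscr P_K$.*

*Proof.* By symmetry, $C_k=C_1$ for all $k$, so time division achieves $\sum_kR_k\le C_1$. Without state information, $X^n$ is independent of $S^n$. Receiver 1 can then relabel the states by $\pi_k$ and run decoder $k$, with the same probability of error as receiver $k$. It can therefore decode all the messages, which gives the converse for $\mathscr C_0$.

Now consider a tuple in $\mathscr O$. Since $(U_A,X)$ is independent of $S$, symmetry implies that $h_k(A)$ does not depend on $k$. For nonempty $A$, pick $j\in A$ to obtain $h_k(A)=h_j(A)\le g(A)$. Fix $\sigma$ and let $g_k=g(\{\sigma(1),\ldots,\sigma(k)\})$. Then (3) yields
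$$R_{\sigma(1)}\le C_1-g_1,\qquad R_{\sigma(k)}\le2g_{k-1}-g_k\quad\text{for }k\ge2.$$
Multiplying the $k$-th inequality by $2^{1-k}$ and adding, we obtain
$$\sum_k2^{1-k}R_{\sigma(k)}\le C_1-2^{1-K}g_K\le C_1.$$
Lemma 1 completes the proof. ∎

The following channel meets all of these inequalities.

**Example 1 (Parity channel).** Let $X=(X(1),\ldots,X(K))\in\mathbb F_2^K$, and let $S$ be uniform over the vectors of even weight in $\mathbb F_2^K$. With $e_k$ denoting the $k$-th unit vector, the outputs are
$$Y_k=X(k)+\langle S,X\rangle=\langle S+e_k,X\rangle,\qquad k\in[1:K].$$
This channel is deterministic, and it is symmetric with $\pi_k(s)=s+e_1+e_k$. The vector $S+e_k$ has odd weight and so is never zero. Hence $C_1=1$.

For $K=2$, the output pair is $(X(1),X(2))$ in one state and $(X(2),X(1))$ in the other. Deleting the input letter $(1,0)$ leaves the Blackwell channel with state of [4].

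**Proposition 2.** *The capacity region of the parity channel with stale state is $\mathscr P_K$.*

*Proof.* The converse is Proposition 1. For achievability, consider a tuple in $\mathscr P_K$. Order it so that $R_1\ge\cdots\ge R_K$, and put $R_{K+1}=0$. Since
$$\sum_{m=1}^K(R_m-R_{m+1})\tau_m=\sum_{m=1}^K2^{1-m}R_m\le1,$$
time sharing reduces the problem to achieving rate $1/\tau_m$ for every receiver in an arbitrary set $B$ of size $m$.

Each input has the form $X=D+V\cdot(1,\ldots,1)$. The vector $D$ is zero outside $B$, and $V$ is a single bit. Because $S$ has even weight,
$$Y_k=D(k)+Z+V,\qquad\text{where }Z=\langle S,D\rangle.\tag{6}$$
In a *fresh* transmission, $D(k)$ is a new message bit for each $k\in B$. In a *common* transmission, $D=0$ and every receiver observes $V$. The interference $Z$ is the same at all receivers, and the encoder can compute it once it learns the state. It needs to be conveyed only if the restriction $S_B$ of $S$ to $B$ is nonzero. We call these values of $Z$ the refinement bits.

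*Case $m=K$.* Make $n$ fresh transmissions with $V=0$, and then send the refinement bits in common transmissions. Since $\mathsf P\{S\ne0\}=1-2^{1-K}$, a total of $n(\tau_K+\delta)$ transmissions suffices with probability tending to one, for any $\delta>0$. Each receiver recovers its $n$ bits from (6).

*Case $m<K$.* Now $S_B$ is uniform on $\mathbb F_2^m$. We use block Markov coding. Each block has $n$ fresh transmissions and $n(1-2^{1-m}+3\delta)$ common ones.

With probability tending to one, a block produces at most $n(1-2^{-m}+\delta)$ refinement bits. The encoder pads them to this length and multiplies them by a uniformly random binary matrix known to all parties. The result is the $V$ sequence for the whole of the next block. In the first block $V=0$, and in the last block $D=0$.

Receiver $k\in B$ observes $V$ in every common transmission. It also observes $V$ in each fresh transmission in which $S$ agrees with $e_k$ on $B$, since then $Z=D(k)$. This event has probability $2^{-m}$. With probability tending to one, the receiver thus sees $V$ in at least $n(1-2^{-m}+2\delta)$ known positions. These positions are independent of the matrix, so they determine the encoded refinement bits except with probability at most $2^{-n\delta}$.

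Each receiver in $B$ therefore learns all the refinement bits, and hence every $Z$ and every $V$. It then recovers its message bits from (6). Some fixed matrix performs at least as well as the average. Letting $n\to\infty$, then the number of blocks tend to infinity, and then $\delta\to0$ gives the rate $1/\tau_m$. ∎

We can now answer our question for symmetric channels.

**Theorem 1.** *The largest gain of a symmetric $K$-receiver DM-BC with random state is*
$$\frac{K}{2-2^{1-K}}.$$
*The parity channel attains this gain, and stale state multiplies both its sum capacity and its symmetric capacity by this factor.*

*Proof.* Averaging the inequalities that define $\mathscr P_K$ over $\sigma$ gives $\sum_kR_k\le K/\tau_K$. The upper bound then follows from Proposition 1. By Proposition 2, the parity channel achieves rate $1/\tau_K$ for every receiver, while its sum capacity without state information is 1. ∎

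**Remark 2.** The MAT converse uses the statistical equivalence of all *sets* of receivers of the same size. In the parity channel, single receivers are equivalent, but for $K\ge3$ pairs are not. Receivers $j$ and $k$ together always learn $Y_j+Y_k=X(j)+X(k)$.

**Remark 3.** The number $1/\tau_K$ is the capacity of PIR with two servers and $K$ messages [10]. In the code of [8], a user who wants $X(k)$ asks one server for $\langle S+e_k,X\rangle$ and the other for $\langle S,X\rangle$. In Example 1, the channel plays the first server for all $K$ requests at once, and privacy becomes symmetry. Stale state lets the encoder play the second server, whose single answer serves every request.

## V. Largest gain for general channels

Without symmetry, $h_k(A)$ can exceed $g(A)$, and the proof of Proposition 1 fails. However, when $h_k(A)$ is large compared with $b_k$, the auxiliary random variables can be used to beat time division *without* state information. The following scheme does this. For a single pair of receivers, it is a form of the randomized time division of Hajek and Pursley [14].

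Let $G$ be a set of $2m$ receivers partitioned into $m$ pairs. Let $P(k)$ be the pair containing $k$, and let $t=1/(2m)$. We send three kinds of independent messages:

- $W_0$, at rate $r_0$, to all of $G$;
- $W_P$, at rate $r_P$, to both members of each pair $P$;
- $W_k$, at rate $r_k$, to each $k\in G$.

**Lemma 2.** *Fix a nested family. Suppose the rates are nonnegative and, for every $k\in G$,*
$$r_k\le t\,h_k(G\setminus\{k\}),\tag{7}$$
$$r_{P(k)}+r_k\le t\big(2h_k(G\setminus P(k))-b_k\big),\tag{8}$$
$$r_0+r_{P(k)}+r_k\le c_k-(1-t)b_k.\tag{9}$$
*Then every rate tuple obtained by dividing the rate of each message among its recipients is in $\mathscr C_0$.*

*Proof.* Divide the block into $2m$ sub-blocks of length $tn$, indexed by $j\in G$.

*Codebook generation and encoding.* Independently for each sub-block $j$, generate a three-layer superposition codebook according to the pmf of $(U_{G\setminus P(j)},U_{G\setminus\{j\}},X)$. The three layers are indexed by $w_0$, by $(w_0,w_{P(j)})$, and by $(w_0,w_{P(j)},w_j)$, respectively. The encoder sends the third-layer codeword.

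*Decoding.* Let $P(k)=\{k,k'\}$. Receiver $k$ looks for the unique $(w_0,w_{P(k)},w_k)$ such that, in every sub-block, the codewords listed in Table I are jointly typical with its output and the state.

**Table I.** Layers tested by receiver $k$.

| Sub-block | Layers | Indices involved |
|---|---|---|
| $j=k$ | $U_{G\setminus P(k)},\ U_{G\setminus\{k\}},\ X$ | $w_0,w_{P(k)},w_k$ |
| $j=k'$ | $U_{G\setminus P(k)},\ U_{G\setminus\{k'\}}$ | $w_0,w_{P(k)}$ |
| $j\notin P(k)$ | $U_{G\setminus P(j)}$ | $w_0$ |

*Analysis.* The correct triple passes the test with probability tending to one. By the joint typicality lemma [15, Chapter 2] and (2), a given wrong triple passes with probability at most $2^{-n(E-\delta)}$, where $\delta>0$ can be made arbitrarily small and $E$ is as follows.

1. If only $w_k$ is wrong, $E=t\,h_k(G\setminus\{k\})$.
2. If $w_0$ is correct and $w_{P(k)}$ is wrong, $E=t\big(2h_k(G\setminus P(k))-h_k(G\setminus\{k'\})\big)$.
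3. If $w_0$ is wrong, $E=c_k-t\,h_k(G\setminus\{k'\})-t\sum_{j\in G\setminus P(k)}h_k(G\setminus P(j))$.

Every subtracted term has the form $h_k(A)$ with $k\in A$, and so is at most $b_k$. The three exponents are therefore at least the right-hand sides of (7), (8), and (9). After the rates are scaled by any factor less than one, the union bound shows that the probability of error vanishes. A message of rate zero has no wrong value and needs no constraint. The lemma follows because $\mathscr C_0$ is closed. ∎

One pair settles the two-receiver case.

**Theorem 2.** *For every 2-receiver DM-BC with random state, $\mathscr C\subseteq\frac32\mathscr C_0$, and stale state multiplies the symmetric capacity by at most $4/3$. Neither constant can be reduced. In particular, $\Gamma_2=3/2$.*

*Proof.* Let $(R_1,R_2)\in\mathscr O$, and assume without loss of generality that $R_1\ge R_2$. We claim that $(R_1',R_2')\in\mathscr C_0$ whenever
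$$0\le R_1'\le R_1,\qquad0\le R_2'\le R_2,\qquad R_1'+R_2'\le R_2+R_1/2.\tag{10}$$
Apply Lemma 2 with $G=P=\{1,2\}$ and $r_0=0$. For $\{j,k\}=\{1,2\}$, set
$$r_k=\min\{R_k',\,h_k(\{j\})/2\},\qquad r_P=(R_1'-r_1)+(R_2'-r_2).$$
Then (7) holds. Both (8) and (9) read $r_P+r_k\le c_k-b_k/2$, so by (4) it suffices to show that
$$R_k'+R_j'-r_j\le R_k+b_k/2.$$
This is immediate if $r_j=R_j'$. Otherwise, (5) gives $r_j=h_j(\{k\})/2\ge(R_j-b_k)/2$. Also, (10) and $R_1\ge R_2$ give $R_k'+R_j'\le R_k+R_j/2$. Subtracting proves the claim.

By the claim, $(R_1/2,R_2)\in\mathscr C_0$. Since $R_1\le C_1$, we also have $(R_1,0)\in\mathscr C_0$. Time sharing between these points with weights $2/3$ and $1/3$ gives $\frac23(R_1,R_2)\in\mathscr C_0$. The claim also gives $\frac34(R_2,R_2)\in\mathscr C_0$. Both upper bounds now follow from Lemma 1.

The two-receiver parity channel attains $4/3$, and Example 2 below approaches $3/2$. ∎

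**Example 2 (One static receiver, after [12], [13]).** Let $X\in\mathbb F_q^2$, let $S$ be uniform on $\mathbb F_q$, and let
$$Y_1=X(1),\qquad Y_2=SX(1)+X(2).$$
With stale state, send $(a_1,a_2)$ and then $(L,a_3)$, where $L=S_1a_1+a_2$. Receiver 1 observes $a_1$ and $L$, and recovers $(a_1,a_2)$. Receiver 2 observes $L$ and $S_2L+a_3$, and recovers $a_3$. The sum-rate is $\frac32\log q$.

Without state information, the sum-rate inequality of the Körner–Marton outer bound [16], applied to the outputs $(Y_1,S)$ and $(Y_2,S)$, states that for some $p(u,x)$,
$$
\begin{aligned}
R_1+R_2&\le I(U;Y_2|S)+I(X;Y_1|U,S)\\
&=H(Y_2|S)+H(X(1)|U)-H(Y_2|U,S).
\end{aligned}\tag{11}
$$
Fix any input pmf, and define the pmf $\tilde p(a)=(\mathsf P\{X(1)=a\}+1/q)/2$ on $\mathbb F_q$. Two distinct inputs give the same $Y_2$ for at most one state. Hence, for each $x$,
$$\frac1q\sum_sp_{Y_2|S}\big(sx(1)+x(2)\,\big|\,s\big)\le p(x)+\frac1q\le2\tilde p(x(1)).$$
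Jensen's inequality and the nonnegativity of relative entropy give
$$H(Y_2|S)\ge\mathsf E[-\log(2\tilde p(X(1)))]\ge H(X(1))-1.$$
Applying this for each value of $U$ in (11) yields $R_1+R_2\le\log q+1$. The gain is therefore at least $\frac32\log q/(\log q+1)$, which tends to $3/2$.

Thus a channel without symmetry can have a larger gain than any symmetric channel. The next result shows that the excess is bounded uniformly in the number of receivers and in the alphabet sizes.

**Theorem 3.** *For every $K\ge2$,*
$$\frac{K}{2-2^{1-K}}\le\Gamma_K\le\frac K2+29.$$

The lower bound is Theorem 1. The upper bound uses Lemma 2 with five pairs and is proved in the Appendix. We have not optimized the constant, and the bound improves on $\Gamma_K\le K$ only for $K>58$.

**Remark 4.** Once (1) holds, the proof of Lemma 1 remains valid if the encoder also sees all past outputs. The upper bounds in Theorems 1–3 therefore also hold with full output feedback, provided that the outputs are conditionally independent given the input and the state.

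## VI. Conclusion

We determined the largest gain from stale state for symmetric broadcast channels with any number of receivers, and its supremum for arbitrary channels with two receivers. For arbitrary channels with $K$ receivers, we determined the supremum to within an additive constant. The logarithmic loss in the MAT factor is thus not caused by staleness alone. It depends on how the receivers' channels are coupled.

The following questions remain open.

- What is the exact value of $\Gamma_K$ for $K\ge3$? Is $\Gamma_K\le(K+1)/2$ for every $K$?
- The parity channel has $2^{K-1}$ states. Is a gain linear in $K$ possible with a number of states that is polynomial in $K$?
- What is the largest gain when pairs of receivers, and not only single receivers, are statistically equivalent?

## Appendix: Proof of Theorem 3

The region $\mathscr C_0$ is closed, convex, and closed under decreasing any rate. By Lemma 1 and the separating hyperplane theorem, it suffices to prove the following. If $(R_1,\ldots,R_K)\in\mathscr O$ and the weights $\lambda_k\ge0$ satisfy
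$$\sum_k\lambda_kR_k'\le1\quad\text{for all }(R_1',\ldots,R_K')\in\mathscr C_0,\tag{12}$$
then $\sum_k\lambda_kR_k\le K/2+29$.

Fix a nested family for which (3) holds. Call receiver $k$ *heavy* if $\lambda_kR_k>1/2$, and in that case let $z_k=1/(2\lambda_k)$. Then
$$\sum_k\lambda_kR_k\le\frac K2+\sum_{k\text{ heavy}}\frac{R_k-z_k}{2z_k}.\tag{13}$$
By (12), $\lambda_kC_k\le1$. Together with (4), this shows that every heavy receiver satisfies
$$z_k<R_k\le c_k-b_k,\qquad c_k\le2z_k.\tag{14}$$

If no receiver is heavy, we are done. Otherwise, relabel the receivers so that receiver 1 is heavy and $z=z_1$ is the smallest of the $z_k$. By (14), $b_1\le z$, and receiver 1 contributes at most $1/2$ to the last sum in (13). Partition the other heavy receivers into the classes
$$\mathcal K_i=\{k\ne1\text{ heavy}:2^iz\le z_k<2^{i+1}z\},\qquad i=0,1,2,\ldots$$
Steps 1 and 2 below show that few receivers in a class can have $h_k$ much above $z_k$, since otherwise (12) would fail. Step 3 converts this into a bound on the rates by means of (5).

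**Step 1.** *If $k\ne1$ is heavy and $h_k(\{1\})>z_k$, then $c_k\le z_k+z$.*

Apply the superposition coding inner bound [15, Chapter 5] to receivers 1 and $k$, with cloud center $U_{\{1\}}$. It states that $(R_1',R_k')$, with all other rates zero, is in $\mathscr C_0$ if
$$R_1'\le I(U_{\{1\}};Y_1|S)=c_1-b_1,\qquad R_k'\le h_k(\{1\}),\qquad R_1'+R_k'\le c_k.$$
Suppose $c_k>z_k+z$. By (14), we can take $R_1'=z$ and $R_k'=\min\{h_k(\{1\}),c_k-z\}>z_k$. The weighted sum of these rates exceeds 1, contradicting (12).

**Step 2.** *Let $T\subseteq\mathcal K_i$ be nonempty, let $\eta>0$, and suppose that*
$$h_k\big(\{1\}\cup(T\setminus\{k\})\big)\ge z_k+\eta\quad\text{for all }k\in T.\tag{15}$$
*Then $\eta\le z$. If in addition $\eta\ge2^{-j}z$ for an integer $j\ge1$, then $|T|\le9(j+1)$.*

By (2), (15), and Step 1, every $k\in T$ satisfies $z_k+\eta\le c_k\le z_k+z$. Hence $\eta\le z$. Define
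$$d_k=2z_k-c_k+\eta.$$
The bounds on $c_k$ just obtained, together with $c_k\le2z_k$, give
$$\max\{\eta,\,z_k-z\}\le d_k\le z_k.$$
Thus $d_k\in[2^{-j}z,2z)$ if $i=0$, and $d_k\in[2^{i-1}z,2^{i+1}z)$ if $i\ge1$. In either case, the numbers $d_k$ are covered by at most $j+1$ intervals of the form $[d,2d)$ with $d>0$. It suffices to show that each such interval contains $d_k$ for at most nine receivers in $T$.

Suppose instead that $d_k\in[d,2d)$ for all $k$ in a set $G\subseteq T$ of ten receivers. Pair them arbitrarily, so that $t=1/10$. Let $k^*$ minimize $z_k$ over $G$ and put $\zeta=z_{k^*}$. Then $d\le\zeta$, and $z_k<2\zeta$ for all $k\in G$. Choose the positive rates
$$r_k=tz_k,\qquad r_P=td,\qquad r_0=\zeta-3td.$$

We check the conditions of Lemma 2. By (2) and (15),
$$h_k(G\setminus P(k))\ge h_k(G\setminus\{k\})\ge z_k+\eta,$$
so (7) holds. By (14), $b_k\le c_k-z_k=z_k+\eta-d_k$. Therefore
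$$t\big(2h_k(G\setminus P(k))-b_k\big)\ge t(z_k+\eta+d_k)\ge r_k+r_{P(k)},$$
which is (8). Finally, since $2z_k-c_k\le d_k<2d$,
$$
\begin{aligned}
c_k-(1-t)b_k&\ge tc_k+(1-t)z_k\\
&=(1+t)z_k-t(2z_k-c_k)\\
&\ge tz_k+\zeta-2td\\
&=r_0+r_{P(k)}+r_k,
\end{aligned}
$$
which is (9).

Assign $W_0$ and $W_{P(k^*)}$ to receiver $k^*$. Assign each of the other four pair messages to one of its recipients, whose weight is greater than $1/(4\zeta)$. The ten messages $W_k$ contribute $\sum_{k\in G}tz_k/(2z_k)=1/2$ to the weighted sum-rate. The resulting tuple in $\mathscr C_0$ thus has weighted sum-rate strictly greater than
$$\frac12+\frac{\zeta-2td}{2\zeta}+4\cdot\frac{td}{4\zeta}=1.$$
This contradicts (12) and completes Step 2.

**Step 3.** *For every $i$, $\sum_{k\in\mathcal K_i}(R_k-z_k)\le28z$.*

We order the class from last to first. Let $N=|\mathcal K_i|$ and $T_N=\mathcal K_i$. For $m=N,\ldots,1$, let
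$$\eta_m=\min_{k\in T_m}\Big[h_k\big(\{1\}\cup(T_m\setminus\{k\})\big)-z_k\Big],$$
let $k_m$ attain the minimum, and put $T_{m-1}=T_m\setminus\{k_m\}$. Then $T_m=\{k_1,\ldots,k_m\}$.

Whenever $\eta_m>0$, Step 2 applies with $T=T_m$ and $\eta=\eta_m$. Hence $\eta_m\le z$ for all $m$, and $\eta_m<2^{-j}z$ whenever $j\ge1$ and $m>9(j+1)$. It follows that
$$\sum_{m=1}^N\eta_m\le18z+9z\sum_{j\ge1}2^{-j}=27z.$$
Applying (5) with $k_0=1$, we obtain
$$\sum_{k\in\mathcal K_i}(R_k-z_k)\le b_1+\sum_{m=1}^N\eta_m\le28z.$$

To finish, note that each term $R_k-z_k$ is positive and that $2z_k\ge2^{i+1}z$ for $k\in\mathcal K_i$. By Step 3, the class $\mathcal K_i$ contributes at most $14\cdot2^{-i}$ to the last sum in (13). Therefore
$$\sum_k\lambda_kR_k\le\frac K2+\frac12+14\sum_{i\ge0}2^{-i}<\frac K2+29.\qquad∎$$
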